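# Approximation-Free Prescribed-Time Control of Euler–Lagrange Systems in an Energy Well with Torques Far Below Gravity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximation-free controllers for Euler–Lagrange systems under state, input and temporal constraints usually need actuators that overpower gravity. This article shows that, inside an energy well, it is enough to overpower friction and disturbances by a factor of three. The plant is fully actuated and unknown apart from regularity bounds. The well must lie within the state constraints, the reference must be feasible with a margin, and a geometric path to it must be given inside the well. A periodic event-triggered controller then brakes, records the resulting motion, and replays it backwards with a small shift of its endpoint. With torque and energy margin $\delta$, it meets any prescribed error bound by any deadline above a threshold of order $\delta^{-3}$, with no explicit dependence on the number of joints. The order is $\delta^{-2}$ for analytic or Morse potentials on a compact well. The monitoring period need not shrink when torques and disturbances are scaled down together. For Morse potentials on a compact well, the records of one run allow the task to be repeated in time $O(\delta^{-1})$ with $O(\delta^{-1})$ control updates. For tasks that raise the energy, this time is order-optimal even with an exact model, and so is the update count if the joint ranges are bounded. The optimal order for the first run is left open.

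## 1 Introduction

A robot that must reach a reference by a deadline, without exceeding its joint, speed or torque limits, faces state, input and temporal (SIT) constraints. Kashyap, Karnan, Jagtap and Keshavan [1], building on [2], treat this problem for unknown Euler–Lagrange (EL) systems by periodic event-triggered control (PETC). A time-based generator (TBG) fixes a transient in advance, and a saturated barrier law holds the plant near it. Their guarantee is local, and they point out that only a conservative estimate of the viable initial states is available. Their Lyapunov argument also needs the saturated input to outweigh a lumped term that includes gravity.

This domination requirement is common. It appears as an explicit feasibility condition in recent tube-based control [3]. Sampled and event-triggered funnel controllers [4], [5] likewise use inputs that grow with the drift. Domination is natural when the forces are known only through a bound [6]. However, it excludes tasks such as lifting a load that the motors cannot hold statically along the way.

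With a model, domination is unnecessary. Recurrence gives controllability of conservative systems by small inputs [7]. Energy shaping swings up a pendulum [8], and the minimum time for a single pendulum is inversely proportional to the torque bound [9]. Nonlinear normal modes have been used to swing up weakly actuated double pendulums [10], [11]. Time-reversal symmetry turns stabilisation into controllability [12], [13], provided that the trajectory leaving the target can be computed. Falls recorded from the target can replace a model [14], but then the plant must first be placed there. Consistent model chasing [15] handles large uncertainty, given a compact parametrisation and a robust controller for each parameter.

**Table 1.** Settings of the closest studies.

| Method | Information used | Systems | Torque below gravity |
|---|---|---|---|
| [1]–[3] | bounds | $n$ joints | no |
| [8], [9] | model | one pendulum | yes |
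| [10], [11] | model | double pendulum | yes |
| [15] | parametrisation and control oracle | general | if the oracle allows it |
| Proposed | bounds and a geometric path | $n$ joints, in an energy well | yes |

Without a model there is a circular difficulty. The way up to a target is the reverse of a fall from it, and that fall cannot be observed until the target has been reached. We break the circle by continuation. A fall from one state, replayed backwards, can be bent slightly so that it ends at a neighbouring state. A new fall is then recorded from there. Every record is a true motion of the plant, so errors do not accumulate, however unstable or chaotic the free dynamics are.

Reversing a stabilised motion is Russell's principle [12], and repeated recording and reversal recalls iterative time-reversal mirrors in acoustics [16]. The tracking law is a standard sliding-mode relay, combined with the TBG and filtered error used in [1], [17]. The continuation scheme and its guarantees are, to our knowledge, new. The contributions are as follows.

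1. An approximation-free PETC policy solves the SIT problem along any given path in an energy well, with no lower bound on the ratio of torque to gravity. The deadline and monitoring period are explicit (Theorem 3.1 and Proposition 3.4).
2. For Morse potentials on a compact well, the records of one run give a deadline of optimal order for energy-raising tasks. For bounded joint ranges, the number of updates is also of optimal order (Theorem 3.6 and Proposition 3.7).
3. With small torques, no controller can keep all plants near one pre-planned transient, even for pendulums (Proposition 4.2).

Section 2 states the problem and the policy. Section 3 proves the guarantees, Section 4 discusses consequences and limitations, and Section 5 concludes.

**Notation.** Norms are Euclidean or induced, and $\mathcal B_r$ is the closed ball of radius $r$ about the origin. We put $\lceil v\rfloor^0=v/\|v\|$ and $\lceil 0\rfloor^0=0$. The state is $x=(q,v)$ with $v=\dot q$, and $R(q,v)=(q,-v)$. For a curve $r$, we write $X_r=(r,\dot r)$. A revolute joint without limits may be read modulo $2\pi$, since the controller only subtracts nearby configurations.

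## 2 Methodology

### 2.1 Problem Statement

Consider the fully actuated system
$$M(q)\ddot q+C(q,\dot q)\dot q+G(q)+F(\dot q)+d(t)=u(t),\qquad q\in\mathbb R^n, \tag{1}$$
under the componentwise constraints
$$\underline{\boldsymbol q}\preceq q\preceq\overline{\boldsymbol q},\qquad \underline{\boldsymbol\nu}\preceq\dot q\preceq\overline{\boldsymbol\nu},\qquad \underline{\boldsymbol u}\preceq u\preceq\overline{\boldsymbol u}. \tag{2}$$
State limits may be infinite. The symmetric inertia matrix $M$ and the potential $P$ are $C^2$, $G=\nabla P$, and $C$ is formed from the Christoffel symbols of $M$. The friction $F$ is continuous and the disturbance $d$ is measurable. All statements concern every Carathéodory solution. Write
$$b(x)=C(q,v)v+G(q),\qquad w=F(v)+d,\qquad H(x)=\tfrac12v^\top M(q)v+P(q).$$

**Property 2.1.** Skew-symmetry of $\dot M-2C$ gives $\dot H=v^\top(u-w)$.

**Property 2.2.** Since $C(q,v)v$ is quadratic in $v$, we have $b(Rx)=b(x)$ and $b(q,0)=G(q)$. Also, $H(Rx)=H(x)$.

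**Assumption 2.3 (regularity).** The functions $M,P,F,d$ are unknown. Constants $\nu>0$ and $L\ge\nu+1$ are known such that, on $\mathcal D=\mathbb R^n\times\mathcal B_{\nu+1}$, the maps $M$ and $b$ are $L$-Lipschitz and
$$L^{-1}I\le M\le LI,\qquad \|G\|\le L .$$

**Assumption 2.4 (actuation).** We have $\|F(v)+d(t)\|\le\bar w$ whenever $\|v\|\le\nu$, with $\bar w$ known. A compact convex subset $\mathcal U$ of the input box satisfies
$$\mathcal B_{3\bar w+6\delta}\subset\mathcal U\subset\mathcal B_{\bar u} \tag{3}$$
for known $\delta>0$ and $\bar u\le L$. We put $\theta=\bar u/\delta$.

Thus $\mathcal U$ may be the box itself or a ball inside it. Condition (3) asks for no torque to balance $G$ or $C$.

**Assumption 2.5 (energy well).** For some $E$, a connected component $\mathcal W$ of $\{H\le E\}$ consists of states that satisfy the state constraints in (2) and $\|v\|\le\nu$.

If $(q,v)\in\mathcal W$, the whole ellipsoid $\{(q,v'):H(q,v')\le E\}$ lies in $\mathcal W$. Hence $R\mathcal W=\mathcal W$, and $E_0:=\inf_{\mathcal W}H$ satisfies $E-E_0\le L^3/2$. On $\mathcal D$, Assumption 2.3 gives
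$$\|b(x)-G(q)\|\le L\|v\|,\qquad \|b\|\le2L^2,\qquad \|\nabla H\|\le3L^3. \tag{4}$$
Joining two states by a segment therefore shows that
$$x\in\mathcal W,\quad \|x'-x\|\le1,\quad H(x)+3L^3\|x'-x\|\le E\quad\Longrightarrow\quad x'\in\mathcal W. \tag{5}$$

**Definition 2.6.** A curve $r$ with locally Lipschitz derivative is an *arc* if $X_r(t)\in\mathcal W$ and $H(X_r(t))\le E-\delta/2$ for all $t$, and its torque $\tau_r=M(r)\ddot r+b(X_r)$ satisfies
$$\tau_r(t)+\mathcal B_{\bar w+3\delta}\subset\mathcal U\quad\text{for almost every }t. \tag{6}$$

By (3), condition (6) holds whenever $\|\tau_r\|\le2\bar w+3\delta$. By Property 2.2, the reversal $\check r(t)=r(D-t)$ of an arc on $[0,D]$ is again an arc, because $\tau_{\check r}(t)=\tau_r(D-t)$.

**Assumption 2.7 (task).** The reference $q_r$, with state $x_r=(q_r,\dot q_r)$, is an arc on $[T,\infty)$. A *guide* is given, namely a path of length at most $\Lambda$ from $x(0)$ to $x_r(T)$ in $\mathcal W\cap\{H\le E-\delta\}$.

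Up to the margin $3\delta$, condition (6) is necessary for following the reference exactly with inputs in $\mathcal U$ against every $w\in\mathcal B_{\bar w}$. The guide is just a path in state space and need not satisfy any equation of motion. Between two rest states, one may use the straight segment at zero velocity, provided that $P\le E-\delta$ on it.

*Problem.* Given $T$ and $\epsilon>0$, design a piecewise constant input from the samples $x(lh)$, $l=0,1,\dots$, such that (2) always holds and the prescribed-time prescribed-bound requirement of [1] is met:
$$\|x(t)-x_r(t)\|\le\epsilon\qquad\text{for all }t\ge T. \tag{7}$$

### 2.2 Time-Reversal PETC Design

Set
$$\rho=\frac{\delta}{200L^4},\qquad \omega=\min\Big\{\frac\rho4,\frac\epsilon{12}\Big\},\qquad K=\frac{13L^3\bar u}{\rho}=2600L^7\theta .$$
Choose a monitoring period $h$ with $1/h\in\mathbb N$ and
$$h\le h^*=\min\Big\{\frac1{16\theta K^2},\ \frac{\epsilon}{192L^2\theta\bar u}\Big\}. \tag{8}$$
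This choice implies
$$16L^2\bar u^2h\le\delta\omega,\qquad 24L^3\bar uh\le\delta,\qquad 16K^2\bar uh\le\delta,\qquad Kh\le\tfrac18. \tag{9}$$

The policy runs in phases, each of which computes a command $u_c(lh)$ at the monitoring instants. Transmissions follow the rule
$$\begin{aligned}u(t)&=u_c(t_j),\qquad t\in[t_j,t_{j+1}),\\ t_{j+1}&=\min\{lh>t_j:\ \|u_c(lh)-u_c(t_j)\|\ge\delta\ \text{ or a phase begins at }lh\}.\end{aligned} \tag{10}$$
Consequently $\|u(t)-u_c(lh)\|\le\delta$ on $[lh,(l+1)h)$. There are two kinds of phase, each described in its own time, starting from zero.

**Fall.** Apply the braking command
$$u_c(lh)=-(\bar w+2\delta)\lceil v(lh)\rfloor^0 \tag{11}$$
and store the samples. Call a window $[i,i+1]$, $i=0,1,\dots$, *quiet* if every sampled speed in it is at most $\rho/2$. The fall stops at the end of the first quiet window. The configuration curve travelled is its *record*, and the final configuration is its *station*.

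**Transfer.** The data are an arc $r$ of duration $D\ge1$, with $D\in h\mathbb N\cup\{\infty\}$, and a goal state $y$. Define the gaps
$$(\alpha_1,\alpha_2)=\alpha=x(0)-X_r(0),\qquad (\beta_1,\beta_2)=\beta=y-X_r(D).$$
If $D=\infty$, there is no goal and $\beta=0$. Take the TBG polynomials [1], [17]
$$p_1(s)=1-10s^3+15s^4-6s^5,\qquad p_2(s)=s-6s^3+8s^4-3s^5$$
on $[0,1]$, extended by zero for $s>1$. Bend the arc into
$$g(t)=r(t)+p_1(t)\alpha_1+p_2(t)\alpha_2+p_1(D-t)\beta_1-p_2(D-t)\beta_2 .$$
Then $X_g(0)=x(0)$ and, for finite $D$, $X_g(D)=y$. Since $|p_1|+|p_1'|+|p_1''|\le9$ and $|p_2|+|p_2'|+|p_2''|\le6$,
$$\|X_g-X_r\|+\|\ddot g-\ddot r\|\le11(\|\alpha\|+\|\beta\|). \tag{12}$$
With $e=q-g$ and the filtered error $\xi=\dot e+e$, the command is
$$u_c(lh)\in\arg\min_{u\in\mathcal U}\ \xi(lh)^\top u. \tag{13}$$
For a box this is a relay in each joint. For $\mathcal U=\mathcal B_{\bar u}$ it is $-\bar u\lceil\xi(lh)\rfloor^0$.

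**Schedule.** Let $N$ be the least even integer with $N\ge\max\{2,2\Lambda/\rho\}$. Choose points $z_0=x(0),z_1,\dots,z_N=x_r(T)$ on the guide with $\|z_{k+1}-z_k\|\le\rho/2$. For $k=0,\dots,N-1$, do the following.

1. Fall. Denote the record by $f_k$, its duration by $D_k$, and its final state by $(s_k,v_k)$.
2. Only if $k=N-1$, wait until time $T-D_k$. The wait is a transfer along the constant curve $s_k$ with goal $(s_k,-v_k)$.
3. Transfer along $\check f_k$ with goal $R^{k+1}z_{k+1}$.

From time $T$ on, transfer along $q_r$.

**Remark 2.8.** Reversal maps the sampling grid to itself, so the stored samples suffice to evaluate (13). Only the latest record is needed. For a box or a ball, each sample costs $O(n)$ operations, and no term of (1) is estimated. The powers of $R$ appear because a reversed fall arrives with its velocity reversed.

## 3 Stability Analysis

The duration of a fall depends on how flat the energy landscape is. Let $\varphi:[E_0,E]\to[0,\infty)$ be any measurable function with
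$$\|v\|+\|G(q)\|\ge\varphi(H(x))\quad\text{on }\mathcal W,\qquad\text{and put}\qquad J=\int_{E_0}^{E}\frac{ds}{\max\{\delta,\varphi(s)\}}. \tag{14}$$
The choice $\varphi=0$ is always allowed and gives $J\le L^3/(2\delta)$. The controller does not use $\varphi$ or $J$.

**Theorem 3.1.** *Let Assumptions 2.3–2.5 and 2.7 hold, let $h$ be chosen as in (8), and let $T\in h\mathbb N$ satisfy*
$$T\ge T^*=1+4\Big(1+\frac{200L^4\Lambda}{\delta}\Big)\Big(1+\frac{8K^2J}{\delta}\Big). \tag{15}$$
*Then the policy of Section 2.2 is well defined, and the solution exists for all $t\ge0$. It satisfies $x(t)\in\mathcal W$ and $u(t)\in\mathcal U$, hence (2), and it satisfies (7). Inter-event times are at least $h$.*

The proof rests on one lemma for each kind of phase.

**Lemma 3.2 (transfer).** *If $\|\alpha\|,\|\beta\|\le\rho$, then $x(t)\in\mathcal W$ and $\|x(t)-X_g(t)\|\le\omega$ throughout the transfer. In particular, a finite transfer ends within $\omega$ of its goal.*

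*Proof.* Initially $e=\xi=0$. Consider any initial interval on which $\|\xi\|\le\omega/3$. We show that $\|\xi\|\le\omega/4$ there.

From $\dot e=-e+\xi$ we get $\|e\|\le\omega/3$ and $\|\dot e\|\le2\omega/3$. Thus $\|x-X_g\|\le\omega$, and (12) gives $\|x-X_r\|\le23\rho$. Since $23\rho\le1$ and $69L^3\rho\le\delta/2$, implication (5) gives $x\in\mathcal W$. In particular, $\|w\|\le\bar w$.

The filtered error obeys $M(q)\dot\xi=u-w-\tau_r-\Delta$, where
$$\Delta=b(x)-b(X_r)+\big(M(q)-M(r)\big)\ddot r+M(q)(\ddot g-\ddot r-\dot e).$$
By (4), $\|\ddot r\|\le L(\bar u+2L^2)\le3L^3$. Also $\|\dot M\|\le L^2$. Hence
$$\|\Delta\|+\tfrac12\|\dot M\xi\|\le23\rho(2L+3L^4)+L^2\rho\le116L^4\rho\le\delta. \tag{16}$$
By (6), $\tau_r+w+\Delta\in\mathcal U$, so $\|\dot\xi\|\le2L\bar u$.

For $t\in[lh,(l+1)h)$, put $u'=\tau_r(t)-(\bar w+3\delta)\lceil\xi(t)\rfloor^0$, which lies in $\mathcal U$. By (13), $\xi(lh)^\top(u_c(lh)-u')\le0$. Therefore
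$$\xi(t)^\top(u_c(lh)-u')\le2\bar u\,\|\xi(t)-\xi(lh)\|\le4L\bar u^2h .$$
For $\mathcal V=\frac12\xi^\top M(q)\xi$, this inequality, (10) and (16) give, almost everywhere,
$$\begin{aligned}\dot{\mathcal V}&=\xi^\top(u-u_c)+\xi^\top(u_c-u')+\xi^\top(u'-\tau_r)-\xi^\top\big(w+\Delta-\tfrac12\dot M\xi\big)\\&\le\delta\|\xi\|+4L\bar u^2h-(\bar w+3\delta)\|\xi\|+(\bar w+\delta)\|\xi\|\\&=-\delta\|\xi\|+4L\bar u^2h .\end{aligned}$$
Let $s=4L\bar u^2h/\delta$. If $\mathcal V\ge Ls^2/2$, then $\|\xi\|\ge s$ and $\dot{\mathcal V}\le0$. Since $\mathcal V(0)=0$, it follows that $\mathcal V\le Ls^2/2$. Hence $\|\xi\|\le Ls\le\omega/4$ by (9).

By continuity, the bound $\omega/3$ is never reached. The speed stays bounded, so the solution extends over the whole phase. ∎

**Lemma 3.3 (fall).** *A fall that starts in $\mathcal W$ with $H\le E-3\delta/4$ stops after an integer time $D$ with*
$$1\le D\le D^*:=1+8K^2J/\delta .$$
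*Its record is an arc, and its final speed is at most $\rho/2$. Its station $s$ satisfies $\|G(s)\|\le2\bar w+3\delta$, and the constant curve $s$ is an arc.*

*Proof.* Put $a=\bar w+2\delta$. By (10) and (11), $\|u\|\le a$. Thus $\|u-w\|\le2\bar w+2\delta\le\bar u$ while $x\in\mathcal W$. For $t\in[lh,(l+1)h)$,
$$v(t)^\top u_c(lh)\le-a\|v(t)\|+2a\|v(t)-v(lh)\|.$$
Property 2.1 and (10) then give
$$\dot H\le-\delta\|v(t)\|+2\bar u\,\|v(t)-v(lh)\|. \tag{17}$$

*Step 1: confinement.* In $\mathcal W$ we have $\|\dot v\|\le3L^3$, so $\dot H\le6L^3\bar uh\le\delta/4$. Points of $\mathcal W$ with $H<E$ are interior points. A window that starts in $\mathcal W$ with $H\le E-3\delta/4$ therefore stays in $\mathcal W$, with $H\le E-\delta/2$.

*Step 2: speed controls force.* Fix such a window $I$ and let $\sigma=\max_I\|v\|$. Integrate
$$\tfrac{d}{dt}(Mv)=u-w-G-(b-G)+\dot Mv$$
over $I$. Since $\|Mv\|\le L\sigma$, $\|b-G\|\le L\sigma$ and $\|\dot Mv\|\le L^2\sigma$, we obtain
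$$\Big\|\int_IG\,dt\Big\|\le2\bar w+2\delta+4L^2\sigma .$$
The vector $G(q(t))$ varies by at most $L\sigma$ on $I$. Hence, on $I$,
$$\|G\|\le2\bar w+2\delta+5L^2\sigma,\qquad \|\dot v\|\le L(\bar u+\|G\|+L\sigma)\le6L^3(\bar u+\sigma). \tag{18}$$

*Step 3: windows that are not quiet.* Here $\sigma>\rho/2$. Since $\bar u/\rho\ge6$, this gives $6L^3(\bar u+\sigma)\le K\sigma$. By (18),
$$\|\dot v\|\le K\sigma,\qquad \max\{\delta,\ \|v\|+\|G\|\}\le K\sigma\qquad\text{on }I. \tag{19}$$
The speed is thus at least $\sigma/2$ on a subinterval of length $1/(2K)$, so $\int_I\|v\|\,dt\ge\sigma/(4K)$. By (17) and (9), the energy drops across $I$ by at least
$$\frac{\delta\sigma}{4K}-2\bar uK\sigma h\ \ge\ \frac{\delta\sigma}{8K}.$$
In particular, Step 1 applies to the next window.

Every energy between the final and initial values is attained on $I$. By (14) and (19), $\max\{\delta,\varphi\}\le K\sigma$ on that energy interval. The interval therefore contributes at least $\delta/(8K^2)$ to $J$. Successive intervals have disjoint interiors, so at most $8K^2J/\delta$ windows precede the first quiet one.

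*Step 4: the quiet window.* By (18) and (9),
$$\sigma\le\frac\rho2+6L^3h(\bar u+\sigma)\le\frac\rho2+\frac\rho8+\frac\sigma8 ,$$
so $\sigma\le\rho$. Then (18) gives $\|G(s)\|\le2\bar w+3\delta$. Also $(s,0)\in\mathcal W$ and $H(s,0)\le E-\delta/2$, so the constant curve $s$ is an arc.

The torque of the record is $u-w$, whose norm is at most $2\bar w+2\delta$. Together with Step 1, this shows that the record is an arc. The final speed bound is part of the stopping rule. ∎

*Proof of Theorem 3.1.* Let $y_k$ be the state at the start of cycle $k$, and let $y_N$ be the state at the end of the last cycle. We prove by induction that
$$\|y_k-R^kz_k\|\le\omega. \tag{20}$$
This holds for $k=0$. Suppose that it holds for some $k<N$.

The point $R^kz_k$ lies in $\mathcal W$ and has energy at most $E-\delta$. By (4) and (5), $y_k\in\mathcal W$ and $H(y_k)\le E-3\delta/4$. Lemma 3.3 applies, so $\check f_k$ is an arc from $(s_k,-v_k)$ to $Ry_k$. Its terminal gap satisfies
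$$\|R^{k+1}z_{k+1}-Ry_k\|\le\|z_{k+1}-z_k\|+\|R^kz_k-y_k\|\le\frac\rho2+\omega\le\rho. \tag{21}$$

If $k<N-1$, its initial gap is $2\|v_k\|\le\rho$.

If $k=N-1$, the wait has duration $T-2\sum_{i<N}D_i$. This is a multiple of $h$, and it is at least $1$ by (15), since $N\le2+2\Lambda/\rho$. Both gaps of the wait have norm $\|v_k\|\le\rho/2$. By Lemma 3.2, the wait ends within $\omega$ of $(s_k,-v_k)$. The initial gap for $\check f_k$ is then at most $\omega$.

In either case, Lemma 3.2 gives (20) for $k+1$.

The last cycle ends at time $T$. Since $N$ is even, $\|x(T)-x_r(T)\|\le\omega$. Lemma 3.2 and (12), applied to the reference, now give
$$\|x(t)-x_r(t)\|\le\omega+11\omega\le\epsilon\qquad(t\ge T).$$
Both lemmas keep the state in $\mathcal W$. Every command belongs to $\mathcal U$, and transmissions occur only on the monitoring grid. ∎

For fixed $L,\theta,\Lambda$, the choice $\varphi=0$ gives $T^*=O(\delta^{-3})$, uniformly over all plants and all $n$. For the usual potentials, one power of $\delta$ can be saved. Let $\mathcal Q$ be the set of configurations that occur in $\mathcal W$. Call $P$ *Morse* if all its critical points in $\mathcal Q$ are nondegenerate.

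**Proposition 3.4.** *If $\mathcal W$ is compact and $P$ is real analytic or Morse, then $\varphi$ can be chosen so that $J$ is bounded independently of $\delta$. Hence $T^*=O(\delta^{-2})$ for fixed $M,P,\mathcal W,L,\theta,\Lambda$.*

*Proof.* Each $q_0\in\mathcal Q$ has a neighbourhood on which $|P-P(q_0)|\le1$ and
$$\|G(q)\|\ge c\,|P(q)-P(q_0)|^{\gamma}$$
for some $c>0$ and $\gamma\in[\frac12,1)$. This is immediate at a regular point. At a nondegenerate critical point, it follows from Taylor's formula with $\gamma=\frac12$. For analytic $P$, it is the Łojasiewicz gradient inequality [18].

Take a finite subcover, with the smallest $c$ and the largest $\gamma$. Let $\Sigma$ be the finite set of values of $P$ at the centres. Then $\|G\|\ge c\operatorname{dist}(P,\Sigma)^\gamma$ on $\mathcal Q$. Since $2\gamma\ge1$ and $\|v\|\le\nu$, there is $A>0$ such that, on $\mathcal W$,
$$\operatorname{dist}(H,\Sigma)^\gamma\le\operatorname{dist}(P,\Sigma)^\gamma+\big(\tfrac L2\|v\|^2\big)^\gamma\le A(\|G\|+\|v\|).$$
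Take $\varphi(s)=A^{-1}\operatorname{dist}(s,\Sigma)^\gamma$. Its reciprocal is integrable on $[E_0,E]$ because $\gamma<1$. ∎

**Remark 3.5.** The proof never compares two different falls. They may separate exponentially and end at different stations. Each replay is compared only with its own record, and feedback keeps that comparison valid for any duration. This is why (15) contains no exponential factor.

### 3.1 Analysis of the Settling Time and the Number of Events

A long first run returns many times to nearly the same stations. Deleting these loops gives a much shorter route.

**Theorem 3.6 (repeated task).** *In the setting of Theorem 3.1, let $\mathcal W$ be compact and $P$ Morse, and keep the records of one run. There is a constant $A_*$, depending only on $M,P,\mathcal W,L,\theta$, with the following property.*

*Let $T'\in h\mathbb N$ satisfy $T'\ge A_*/\delta$. Consider a new run of the same plant that starts within $\rho$ of $z_0$. Let its reference be an arc on $[T',\infty)$ with $x_r(T')=z_N$. Then a sequence of transfers computed from the stored samples ensures (2) and (7) with deadline $T'$, for every disturbance allowed by Assumption 2.4. It uses at most $T'/h$ transmissions on $[0,T')$.*

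*Proof.* The critical set $Z$ of $P$ in $\mathcal Q$ is finite. It is nonempty, because the minimum of $P$ on $\mathcal Q$ is below $E$ and is therefore attained at an interior point. Compactness and nondegeneracy give $\|G(q)\|\ge c\operatorname{dist}(q,Z)$ on $\mathcal Q$ for some $c>0$.

By Lemma 3.3, every station lies within $\bar u/c$ of $Z$. Comparing volumes, a family of stations with mutual distances greater than $\rho/2$ has at most
$$N_*=|Z|\Big(1+\frac{4\bar u}{c\rho}\Big)^n=|Z|\Big(1+\frac{800L^4\theta}{c}\Big)^n$$
members.

Put $i_0=0$. Given $i_m$, let $j_m$ be the largest index $j\le N-1$ with $\|s_j-s_{i_m}\|\le\rho/2$. Stop if $j_m=N-1$, and otherwise put $i_{m+1}=j_m+1$. By maximality, the stations $s_{i_m}$ are more than $\rho/2$ apart. The construction thus has at most $N_*$ steps.

For each $m$ in order, list three arcs: the record $f_{i_m}$, the constant curve $s_{i_m}$ of duration $1$, and the reversed record $\check f_{j_m}$. The end state of each listed arc is within $\rho$ of the initial state of the next:

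- The first junction has gap $\|v_{i_m}\|\le\rho/2$.
- The second has gap at most $\|s_{i_m}-s_{j_m}\|+\|v_{j_m}\|\le\rho$.
- The third has gap $\|Ry_{j_m}-y_{j_m+1}\|\le\rho/2+2\omega\le\rho$, by (20) and (21).

The first arc starts at $z_0$, and by (21) the last ends within $\rho$ of $z_N$. The total duration is at most $N_*(2D^*+1)$. By Proposition 3.4 and $\delta\le L$, this is at most $A_*/\delta$ for a suitable $A_*$. Lengthen one constant arc so that the total equals $T'$.

Transfer along each arc, taking the initial state of the next arc as the goal, and $z_N$ as the last goal. Lemma 3.2 applies to each transfer in turn. Finish along the reference as in Theorem 3.1. The transmission count follows from (10). ∎

The next bounds apply to every input, including one computed from an exact model. The first is the familiar energy bound, used for the pendulum in [9].

**Proposition 3.7.** *Let Assumption 2.5 hold, and let $d=0$, $v^\top F(v)\ge0$ and $\|u\|\le\bar u$. Suppose that $x(0)\in\mathcal W$ and $H(x(T))\ge H(x(0))+\eta$, where $0<\eta\le E-H(x(0))$. Then*
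$$T\ge\frac{\eta}{\nu\,\bar u}.$$
*If $\mathcal Q$ is a bounded subset of $\mathbb R^n$, with no joint read modulo $2\pi$, and $u$ has $m$ constant pieces on $[0,T)$, then*
$$m\ge\frac{\eta}{\bar u\operatorname{diam}\mathcal Q}.$$

*Proof.* Until the first time at which $H=H(x(0))+\eta$, the state lies in $\mathcal W$. During this period $\dot H\le v^\top u\le\nu\bar u$, which gives the first bound. On any subinterval $[t,t']$ where $u$ is constant, the energy gain is at most $u^\top(q(t')-q(t))\le\bar u\operatorname{diam}\mathcal Q$. Summing gives the second bound. ∎

**Remark 3.8.** Fix $\theta$ and a task whose target has more energy than its initial state. Fix $\epsilon$ small enough that (7) forces a positive energy gain. Then $h$ in (8) can be held constant as $\bar u\to0$. Under their respective hypotheses, Theorem 3.6 and Proposition 3.7 show that the least settling time and the least number of updates are both $\Theta(1/\bar u)$. After one run, an exact model can improve only the constant.

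## 4 Results and Discussion

### 4.1 Swing-Up of an Unknown Arm

**Corollary 4.1.** *Consider a fully actuated arm with any number of unlimited revolute joints, with $M>0$ and $P$ analytic and $2\pi$-periodic. Suppose that its speed limits admit every state with $H\le E$, for some $E>\max\{H(x(0)),\max P\}$. Let $q_*$ be any critical point of $P$, such as the upright position, and let $\epsilon>0$.*

*For every sufficiently small $\bar u>0$, suppose that friction and disturbance together have norm at most $\bar u/4$ at the speeds allowed by Assumption 2.4. Then the proposed policy, with $\|u\|\le\bar u$, brings the state within $\epsilon$ of $(q_*,0)$ in time $O(\bar u^{-2})$ and keeps it there. The monitoring period can be chosen independently of $\bar u$. If $P$ is also Morse, later swing-ups from the same state take time $O(\bar u^{-1})$.*

*Proof.* On the torus, $\mathcal W=\{H\le E\}$ is compact and connected, and suitable $\nu$ and $L$ exist by periodicity. Take $\mathcal U=\mathcal B_{\bar u}$, $\bar w=\bar u/4$ and $\delta=\bar u/24$. Then (3) holds with $\theta=24$.

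For the guide, scale the initial velocity to zero and then follow a straight segment to $q_*$. Its energy is at most $\max\{H(x(0)),\max P\}$, which is at most $E-\delta$ for small $\bar u$. The constant reference has zero torque and is an arc. Apply Theorem 3.1, Proposition 3.4 and Theorem 3.6. ∎

### 4.2 Comparison with Other Designs

A controller that enforces a narrow tube around one TBG transient keeps all admissible plants close to each other. With small torques this is impossible.

**Proposition 4.2.** *Let $\ddot q_j+j\sin q_j=u_j$ for $j=1,2$, with $|u_j|\le\bar u$ and $|\dot q_j|\le\nu$. Suppose that $\|x_1(t)-x_2(t)\|\le\eta\le\frac14$ for all $t\ge0$, and that $q_1$ passes through $\pi/2$. Then $\bar u\ge\frac38-4\nu\eta$.*

*Proof.* Let $q_1(t_0)=\pi/2$. On $[t_0,t_0+1/(4\nu)]$ we have $|q_2-\pi/2|\le\frac12$. Hence
$$\ddot q_1-\ddot q_2\ge2\cos\tfrac12-1-2\bar u\ge\tfrac34-2\bar u .$$
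Integration gives $2\eta\ge(\frac34-2\bar u)/(4\nu)$. ∎

Identifying the plant first is also expensive under Assumption 2.3 alone. The points within distance $r$ of a configuration path of length $\ell$ are covered by at most $\ell/r+1$ balls of radius $2r$. Unless $\ell/r+1\ge(2r)^{-n}$, the path therefore misses a ball of radius $r$ centred in any given unit ball. A bump in $P$, with bounded second derivatives and gradient of order $r$, can be hidden there. For fixed $n$, identifying $G$ to accuracy of order $\delta$ on a unit ball thus takes time at least of order $\delta^{1-n}$. The exponents in Theorem 3.1 do not depend on $n$.

### 4.3 Limitations

- **Disturbances.** For $\mathcal U=\mathcal B_{\bar u}$, condition (3) can be met whenever $\bar w<\bar u/3$. If $\bar w\ge\bar u$, the disturbance $d=u$ holds a frictionless plant at any equilibrium. The condition is therefore within a factor of three of a necessary one. The exact threshold is not determined here.
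- **The first run.** For analytic or Morse potentials on a compact well, we prove an upper bound of order $\delta^{-2}$. The lower bound has order $\delta^{-1}$. Optimality is proved only for repeated runs.
- **The well.** Assumption 2.5 is sufficient, and we do not claim that it is necessary. Strong actuators can respect tighter state constraints, which is the regime of [1]–[3].
- **Constants and sensing.** The constants are conservative, and $L$, $\Lambda$ and $J$ may grow with $n$ in a particular family of robots. Exact position and velocity samples are assumed. No simulations or experiments are reported.

## 5 Conclusion

Approximation-free prescribed-time control does not need actuators that dominate gravity. Inside an energy well that respects the state constraints, a given geometric path leads an unknown, fully actuated EL system to a feasible reference, provided that the torque exceeds three times the bound on friction and disturbance. The deadline is polynomial in the inverse margin, with an exponent that does not depend on the number of joints. For Morse potentials on a compact well, one run suffices to repeat an energy-raising task in order-optimal time. The optimal duration of the first run, and an extension to underactuated systems, remain open.
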